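# On sampling advice from contaminated training sets: an exponential lower bound relative to a unitary oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much of the equality $\mathsf{BQP/samp(All)}=\mathsf{BQP/mpoly}$ survives when only a fraction $\alpha$ of a classical training set comes from the intended distribution. The rest comes from a distribution chosen by an adversary, and all labels remain correct. For $\alpha\ge 1/2+1/\mathrm{poly}(n)$, the equality holds relative to every oracle. Our main result shows that this threshold is sharp relative to a unitary oracle. We construct such an oracle and a language that is decided with certainty from $n$ bits of classical advice. At $\alpha=1/2$, every quantum algorithm running in time $2^{n/300}$ is reduced, on some input and at infinitely many lengths, to an exponentially small advantage over guessing. This holds for every intended distribution, and even with $n/300$ bits of trusted advice. Finally, we show that polynomially many public random bits restore the equality for every $\alpha\ge1/\mathrm{poly}(n)$. The case of Boolean oracles remains open.

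## 1 Introduction

Advice in the sense of Karp and Lipton [1] is an arbitrary trusted string. A training set is a more constrained resource, since it consists of inputs and their correct labels. Huang et al. [2] formalized its power through the class $\mathsf{BPP/samp}$, which was studied further in [3].

Pérez-Guijarro [4] showed that the comparison between the two resources depends on who chooses the training distribution. No fixed distribution, and no countable family of distributions, captures $\mathsf{P/poly}$. If the distribution may depend on the language, however, then $\mathsf{BPP/samp(All)}=\mathsf{P/poly}$ and $\mathsf{BQP/samp(All)}=\mathsf{BQP/mpoly}$. As observed in [4], these equalities make no use of the labels: the advice is written into the probabilities of the inputs.

The standard test for this kind of coding is due to Goldman and Mathias [5]. An adversary adds correctly labelled examples to those of the teacher, and the learner must still succeed. The added examples can encode false advice, so the learner has to use the labels to decide which advice to believe. Without computational limits this is possible: for a finite Boolean concept class $\mathcal C$, at most $\log_2|\mathcal C|$ well-chosen examples suffice [6, 7]. Goldman and Mathias obtained efficient learners for classes that are efficiently and deterministically learnable from queries. Correctly labelled attacks have also been studied statistically [8, 9]. In complexity theory, the closest questions concern competing provers [10, 11] and the identification of an honest oracle [12], where trusted labels are not available. We are not aware of an earlier lower bound against a freely chosen training distribution that supplies a constant fraction of the examples.

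In this work, we prove such a bound relative to a unitary oracle, in the sense of [13]. The equality of [4] tolerates any contamination noticeably below one half (Theorem 1). At one half it fails, and exponentially many examples and queries do not repair it (Theorem 2). The failure is not a simple symmetry between teacher and adversary, because public randomness, which carries no information about the language, removes it (Theorem 3). In particular, no fixed distribution over oracles is hard for all learners. We instead build the oracle from the learner, using a fixed point of a game that the learner referees.

The proof uses the hybrid argument [14], the random-subset argument for Yao's box problem [15], the sampling of mixed strategies [16], and a compression argument in the style of [17]. The fixed point is modelled on price equilibria [18]. Topological arguments have been used for a different purpose in the study of replicable learning [19].

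## 2 Notation

The class $\mathsf{BQP/mpoly}$ consists of the languages decided by a polynomial-time quantum algorithm with polynomial-size classical advice. The error must be bounded only when the advice is correct.

**Definition 1.** For $\alpha=\alpha(n)\in(0,1]$, $\mathsf{BQP/samp(All},\alpha)$ is the class of languages $L$ for which there exist a polynomial-time quantum algorithm $\mathcal A$, a polynomial $p$, and distributions $D_n$ on $\{0,1\}^n$ with the following property. For every $n$, every distribution $D'$ on $\{0,1\}^n$, and every $x\in\{0,1\}^n$,
$$\mathbb P\big(\mathcal A(x,\mathcal T)=\mathbb 1\{x\in L\}\big)\ge 2/3,$$
where $\mathcal T$ consists of $p(n)$ independent samples from $\alpha D_n+(1-\alpha)D'$, all labelled correctly.

For $\alpha=1$ this is the class $\mathsf{BQP/samp(All)}$ of [4]. A superscript $U$ denotes access to a sequence of unitaries, including their inverses and controlled versions.

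**Definition 2.** A *table* is a function $\theta:\{0,1\}^n\times\{0,1\}^n\to\mathbb R$. Its rows are indexed by *keys* $k$ and its columns by *inputs* $x$. It defines the unitary
$$U_\theta|k,x\rangle|\varphi\rangle=|k,x\rangle\, e^{-i\pi\theta(k,x)Y/4}|\varphi\rangle ,$$
where $Y$ is the Pauli matrix.

We identify a language at length $n$ with a function $f:\{0,1\}^n\to\{\pm1\}$, equal to $+1$ on the language. A key is *perfect* for $f$ if $\theta(k,\cdot)=f$. Such a key evaluates $f$ with one query, since $|+\rangle$ is rotated to $|1\rangle$ when $\theta=1$ and to $|0\rangle$ when $\theta=-1$.

A *$T$-learner* receives an input $x$ and $T$ labelled examples, makes $T$ queries to $U_\theta$, and outputs $\pm1$. Its computation between queries is unrestricted.

An *item* is a key or an input. A key and an input count as different items even if they are the same string. The *query weight* of an item in a run is the probability of finding it in the corresponding register when a uniformly chosen query is measured. The weights of the keys sum to one, and so do those of the inputs. The hybrid argument [14], averaged over the training set, gives two bounds.

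* **(H1)** Changing every entry of the table by at most $\delta$ changes the expected output by at most $2T\delta$.
* **(H2)** Changing the table only in the rows and columns of a set of items of total query weight $w$ changes the expected output by at most $4T\sqrt w$. The weight may be measured in either run.

## 3 Contaminated sampling advice and Classical advice

We start with the case in which the intended distribution supplies a majority of the examples.

**Theorem 1.** *If $\alpha\ge 1/2+\kappa$ for an inverse polynomial $\kappa$, then $\mathsf{BQP}^U\mathsf{/samp(All},\alpha)=\mathsf{BQP}^U\mathsf{/mpoly}$ for every unitary oracle $U$, and also without an oracle.*

*Proof.* The inclusion from left to right holds for every $\alpha$ by Adleman's argument, as in [2]. Take $D'=D_n$. By Hoeffding's inequality and a union bound over $x$, there are $O(n)$ training sets such that a random one of them gives success probability at least $0.6$ on every input. Use them as advice and take a majority vote.

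Conversely, regard $w$ bits of advice as a polynomial $g$ of degree less than $w$ over $\mathbb F_q$, where $q$ is the least power of two with $q\ge w/\kappa$. Let $D_n$ be uniform on the points $(y,g(y))$, written as $n$-bit strings. This is possible for large $n$, and the remaining lengths are hard-wired.

With polynomially many samples, each of these $q$ points has empirical frequency at least $(1+\kappa)/(2q)$, except with total probability $0.01$. At most $2q/(1+\kappa)\le(2-\kappa)q$ strings can be this frequent. Hence at least $\kappa q\ge w$ values of $y$ have exactly one frequent point, and each such point lies on $g$. Interpolation recovers the advice. ∎

The main result shows that the threshold cannot be lowered. From now on, $T=T(n)=\lfloor2^{n/300}\rfloor$.

**Theorem 2.** *There exist a unitary oracle $U$ and a language $L$ with the following properties.*

*(i) $L$ is decided with certainty using $n$ bits of classical advice and one query to $U$.*

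*(ii) Let $\mathcal A$ be a quantum algorithm with oracle $U$ that runs in time $T$, draws at most $T$ examples, and receives $\lfloor n/300\rfloor$ bits of trusted advice. For infinitely many $n$ the following holds. For every value of the trusted advice and every distribution $D$ on $\{0,1\}^n$, there are a distribution $D'$ and an input $x\in\{0,1\}^n$ such that $\mathcal A$, trained on $(D+D')/2$ with correct labels, decides $x$ correctly with probability at most $1/2+5/T$.*

The theorem follows from a statement about a single length, which is proved in Section 4.

**Proposition 1.** *Let $n$ be sufficiently large, and let $\mathcal A_1,\dots,\mathcal A_R$ be $T$-learners, with $R\le T$. There exist a function $f$ and a table $\theta$ with a perfect key for $f$ such that the following holds. For every $\rho\le R$ and every distribution $D$, there are $D'$ and $x$ for which $\mathcal A_\rho$, trained on $(D+D')/2$ labelled by $f$, outputs $f(x)$ with probability at most $1/2+5/T$.*

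*Proof of Theorem 2.* The oracle has one table at each length. Enumerate the clocked algorithms so that each appears infinitely often. At each stage, choose a large $n$ beyond all lengths fixed so far. At every other unfixed length up to $\max(n,T)$, set $\theta\equiv-1$ and let $L$ be empty.

The current algorithm cannot query longer lengths. With the fixed tables hard-wired, each value of its trusted advice therefore defines a $T$-learner. Apply Proposition 1 to these learners to fix the table and the language at length $n$. This gives (ii). Every length has a perfect key, which gives (i). ∎

**Corollary 2.1.** *For the oracle of Theorem 2 and every $\alpha\le1/2+n^{-\omega(1)}$,*
$$\mathsf{BQP}^U\mathsf{/samp(All},\alpha)\subsetneq\mathsf{BQP}^U\mathsf{/samp(All)}=\mathsf{BQP}^U\mathsf{/mpoly}.$$

*Proof.* If $\alpha\le1/2$, the distribution $(D+D')/2$ is an allowed contamination of $D$. If $\alpha=1/2+\nu$, it is within total variation distance $\nu$ of one. For negligible $\nu$, this changes the success probability with polynomially many samples by $o(1)$. The equality is Theorem 1 with $\alpha=1$. ∎

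## 4 Construction of the hard oracle

The idea is to let the learner referee a symmetric game. Each player proposes some examples together with a small piece of the oracle that supports them. We build the oracle from many samples of an optimal mixed strategy, and make the keys of each sample wrong at one private input. Any teacher should then be just another player, who cannot beat that strategy.

There are two obstacles. First, the optimal strategy may keep using the same keys, for instance if the learner prefers small ones. The samples would then overlap. We prevent this by continuously weakening the items that are in high demand (Lemma 3). Second, the teacher sees the whole oracle, and may rely on a larger piece of it than the game allows. We prevent this by drawing all items from a hidden set (Lemma 2).

Fix the learners, and put
$$\eta=T^{-1},\quad \delta=T^{-3},\quad s=T^3,\quad t=4s,\quad r=T^{8},$$
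$$N=T^{13},\quad \varepsilon=T^{-36},\quad M=T^{58},\quad \beta=T^{-63}.$$
All inequalities below are for sufficiently large $n$. In particular, $n\le T$.

**Definition 3.** A *patch* $P$ is a set of items in which each key has an integer *position* and each input has an *interval* of integers, possibly empty. Given $f$ and *strengths* $v_z\in[0,1]$ for its items, its table is
$$\theta_P(k,x)=\begin{cases}0&\text{if }k\notin P,\\ v_kf(x)(1-2v_x)&\text{if }k,x\in P\text{ and the interval of }x\text{ contains the position of }k,\\ v_kf(x)&\text{otherwise.}\end{cases}$$
A patch is *normal* if its positions and intervals lie in $\{1,\dots,t\}$. It is *graded* if it is normal, has at most $t+1$ items, and comes with strengths that are multiples of $\delta$.

An item of strength zero can be deleted without changing the table. A patch with at most $t$ items can be made normal by replacing positions with their ranks. This changes neither its table nor the tables of its restrictions. In a graded patch, the type, the position or interval, and the strength of an item take at most $T^{10}$ joint values.

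A *list* is a sequence of $s$ inputs, identified with the uniform distribution on its entries. It is labelled by $f$ unless we say otherwise. We write $\mathcal A_\rho[x;Q,Q';\theta]$ for the expected output of $\mathcal A_\rho$ on input $x$, with table $\theta$ and examples from $(Q+Q')/2$.

**Definition 4.** A *duel* consists of an index $\rho$, two pairs $a=(Q,P)$ and $b=(Q',P')$, and a sign $\sigma$. Here $Q,Q'$ are labelled lists, and $P,P'$ are patches with strengths $v,v'$. Its outcome at $x$ is
$$\Gamma_\rho(x;a,b,\sigma)=\mathcal A_\rho[x;Q,Q';\theta],$$
where $\theta=\theta_P+\theta_{P'}$ outside column $x$, and
$$\theta(k,x)=\sigma\big(v_k\mathbb 1\{k\in P\}-v'_k\mathbb 1\{k\in P'\}\big).$$

Thus the keys of $a$ claim that $f(x)=\sigma$, and those of $b$ claim the opposite. By definition,
$$\Gamma_\rho(x;a,b,\sigma)=\Gamma_\rho(x;b,a,-\sigma).\tag{1}$$
A duel with graded patches and arbitrary labels is described by $O(T^3n)$ bits, so there are at most $2^{T^5}$ such duels.

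**Lemma 1.** *There is a function $f$ such that every duel with graded patches and arbitrary labels satisfies*
$$\mathbb E_{x\in\{0,1\}^n}\big[f(x)\,\Gamma_\rho(x;a,b,\sigma)\big]\le\eta .$$

*Proof.* See Appendix A. ∎

Fix this $f$. The next definition describes the items that a teacher can lead the learner to find, one after another.

**Definition 5.** A *panel* $B$ consists of an index $\rho$ and $r$ triples $(Q_j,x_j,P_j)$, each formed by a list, an input and a graded patch. A *trail* against $B$ is a sequence $z_1,\dots,z_t$ of distinct items for which there exist a list $Q$ and a graded patch $E$ on these items with the following property. Each $z_i$ has query weight at least $\beta$ in one of the $r$ runs
$$\mathcal A_\rho[x_j;Q,Q_j;\theta_{E_{i-1}}+\theta_{P_j}],$$
where $E_{i-1}$ is the restriction of $E$ to $z_1,\dots,z_{i-1}$.

**Lemma 2.** *There is a set $X$ of $M$ keys and $M$ inputs such that:*

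*(i) the inequality of Lemma 1 holds, with $2\eta$ in place of $\eta$, when $x$ is a uniform input of $X$;*

*(ii) for every panel $B$, there is a set $Y(B)$ of at most $T^{18}$ items that meets every trail against $B$ contained in $X$.*

*Proof.* See Appendix B. ∎

Fix this $X$. A *proposal* is a pair formed by a list and a normal patch with at most $t$ items, all in $X$. There are at most $2^{T^5}$ proposals. A vector $v\in[0,1]^X$ assigns strengths to all proposals at once. The payoff of $a$ against $b$ is
$$H^v_\rho(a,b)=\mathbb E_{x}\big[f(x)\,\Gamma_\rho(x;a,b,f(x))\big],$$
where $x$ is a uniform input of $X$. This is the advantage of the learner when $a$ tells the truth about $x$. We extend $H^v_\rho$ bilinearly to distributions on proposals.

**Lemma 3.** *There exist strengths $v\in[0,1]^X$, all multiples of $\delta$, and distributions $\mu_1,\dots,\mu_R$ on proposals such that:*

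*(i) $H^v_\rho(a,\mu_\rho)\le4\eta$ for every $\rho$ and every proposal $a$;*

*(ii) each item belongs to the patch of $b\sim\mu_\rho$ with probability at most $\varepsilon$;*

*(iii) all but at most $Tt/\varepsilon$ items of $X$ have strength one.*

*Proof.* First let $v$ be any vector of multiples of $\delta$. By (1) and Lemma 2(i),
$$H^v_\rho(a,b)+H^v_\rho(b,a)=\mathbb E_x\Big[f(x)\big(\Gamma_\rho(x;a,b,+1)+\Gamma_\rho(x;a,b,-1)\big)\Big]\le4\eta .$$
Hence $H^v_\rho(\nu,\nu)\le2\eta$ for every distribution $\nu$. The minimax theorem gives $\min_\mu\max_aH_\rho^v(a,\mu)\le2\eta$.

Rounding arbitrary strengths down to multiples of $\delta$ changes each entry of a duel's table by at most $6\delta$. By (H1), it changes each payoff by at most $\eta$. Therefore
$$\min_\mu\max_aH^v_\rho(a,\mu)\le3\eta\qquad\text{for all }v\in[0,1]^X.\tag{2}$$

Given $\mu_1,\dots,\mu_R$, define the *demand* for an item $z$ as
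$$p_z=\sum_\rho\mathbb P_{b\sim\mu_\rho}(z\text{ is in the patch of }b).$$
Consider the correspondence that sends $(v,\mu_1,\dots,\mu_R)$ to
$$\operatorname*{argmax}_{u\in[0,1]^X}\sum_zu_z(\varepsilon-p_z)\ \times\ \prod_\rho\operatorname*{argmin}_\mu\max_aH^v_\rho(a,\mu).$$
Its domain is a compact convex subset of a Euclidean space. The first objective is linear in $u$, the others are convex in $\mu$, and all are jointly continuous by (H1). So the values are nonempty and convex, and the graph is closed. Kakutani's theorem [20] gives a fixed point.

At the fixed point, $v_z=0$ whenever $p_z>\varepsilon$, and $v_z=1$ whenever $p_z<\varepsilon$. Since $\sum_zp_z\le Tt$, property (iii) follows. Deleting the items of strength zero from the sampled proposals changes no payoff, and gives (ii). Finally, round $v$ down. This preserves (ii) and (iii), and (2) gives (i). ∎

*Proof of Proposition 1.* Fix $v$ and the distributions $\mu_\rho$ of Lemma 3.

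**Step 1: drawing the blocks.** For each $\rho$, draw $N$ independent *blocks*. Block $j$ consists of a proposal $b_j=(Q_j,P'_j)\sim\mu_\rho$ and an independent uniform input $x_j$ of $X$. Let $P_j$ be $P'_j$ together with $x_j$, which is given the interval $\{1,\dots,t\}$ and strength one, overriding any earlier assignment. Also draw a uniform key $k^*$ of $X$. There are at most $T^{14}$ blocks in total.

Call the draw *clean* if the sets $P'_j$, $\{x_j\}$ and $\{k^*\}$ are all pairwise disjoint, and $v$ equals one on $k^*$ and on every $x_j$. By Lemma 3(ii) and (iii), the draw fails to be clean with probability
$$O\big(T^{28}t\varepsilon\big)+O\big(T^{14}\cdot Tt/(\varepsilon M)\big)=O(T^{-4}).$$

A set $I$ of $r$ blocks drawn for the same $\rho$ defines a panel $B_I$, with triples $(Q_j,x_j,P_j)$ for $j\in I$. Call $I$ *typical* if both of the following hold:

* **(a)** every proposal $a$ satisfies $\frac1r\sum_{j\in I}f(x_j)\,\Gamma_\rho(x_j;a,b_j,f(x_j))\le5\eta$;
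* **(b)** $Y(B_I)$ contains neither $k^*$ nor any item of a block outside $I$.

Fix the index set $I$. By Lemma 3(i) and Hoeffding's inequality, (a) fails with probability at most $2^{T^5}e^{-\eta^2r/2}$. The set $Y(B_I)$ is independent of $k^*$ and of the other blocks. So (b) fails with probability at most $T^{18}(T^{14}+1)(\varepsilon+1/M)=O(T^{-4})$.

By Markov's inequality and a union bound over $\rho$, there is a clean draw in which, for every $\rho$, all but a fraction $\eta$ of the sets $I$ are typical. Fix such a draw.

**Step 2: the oracle.** Number all blocks $1,2,\dots$, and shift the positions and intervals of $P_j$ by $jt$. Let $W$ be the union of these patches together with $k^*$, placed at position zero. Its strengths are given by $v$. We take $\theta=\theta_W$.

The key $k^*$ has strength one and lies in no interval, so it is perfect. Different blocks use disjoint ranges of positions. Hence, for any restriction $E$ of $W$ that is disjoint from $P_j$, the restriction of $W$ to $E\cup P_j$ has table $\theta_E+\theta_{P_j}$.

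**Step 3: teachers given by a list.** Fix $\rho$ and an arbitrary list $Q$. For each of the $N$ blocks of $\rho$, put
$$S_j(Q)=f(x_j)\,\mathcal A_\rho[x_j;Q,Q_j;\theta_W].$$
We claim that
$$\frac1N\sum_jS_j(Q)\le8\eta.\tag{3}$$

Choose a uniform set $I$ of $r$ of these blocks, and a uniform $j\in I$. Then $j$ is uniform among the $N$ blocks. Let $Z$ be the restriction of $W$ obtained by deleting all blocks in $I$, and put
$$S'_{j,I}=f(x_j)\,\mathcal A_\rho[x_j;Q,Q_j;\theta_Z+\theta_{P_j}].$$
This run differs from the one defining $S_j(Q)$ by the deletion of the blocks in $I\setminus\{j\}$. The run defining $S_j(Q)$ does not depend on $I$. Given $j$, the deleted items thus have expected query weight at most $2r/N$ in it. By (H2) and Jensen's inequality,
$$\mathbb E\,\big|S_j(Q)-S'_{j,I}\big|\le4T\sqrt{2r/N}\le\eta.\tag{4}$$

Now suppose that $I$ is typical. Starting from the empty set, build a restriction $E$ of $Z$ as follows. While some item of $Z\setminus E$ has query weight at least $\beta$ in one of the runs
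$$\mathcal A_\rho[x_j;Q,Q_j;\theta_E+\theta_{P_j}],\qquad j\in I,\tag{5}$$
add one such item to $E$.

If this process reached $t$ items, they would form a trail against $B_I$ contained in $X$. By (b), this trail would avoid $Y(B_I)$, contradicting Lemma 2(ii). Hence the process stops with fewer than $t$ items. After making $E$ normal, $a=(Q,E)$ is a proposal.

When the process stops, the items of $Z\setminus E$ have total weight at most $2M\beta$ in each run (5). By (H2), replacing $E$ with $Z$ changes each expected output by at most $4T\sqrt{2M\beta}\le\eta$.

Moreover, the run (5) is exactly the duel $\Gamma_\rho(x_j;a,b_j,f(x_j))$. Indeed, the two tables agree outside column $x_j$. In that column, a key $k$ of $E$ has entry $v_kf(x_j)$, and a key $k$ of $P'_j$ has entry $-v_kf(x_j)$. Property (a) now gives
$$\frac1r\sum_{j\in I}S'_{j,I}\le6\eta .$$
For an atypical $I$, this average is at most one. Atypical sets have probability at most $\eta$, so $\mathbb E\,S'_{j,I}\le7\eta$. Together with (4), this proves (3).

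**Step 4: arbitrary teachers.** Let $D$ be any distribution, and define $S_j(D)$ in the same way. Let $Q$ be a list of $s$ independent samples from $D$.

To draw $T$ examples from $(Q+Q_j)/2$, draw $T$ fair coins and $T$ indices of $Q$, and use an index whenever its coin selects $Q$. The indices are distinct except with probability $T^2/(2s)=\eta/2$. Conditioned on this event, and averaged over $Q$, the examples are independent samples from $(D+Q_j)/2$. Therefore $S_j(D)\le\mathbb E_QS_j(Q)+\eta$.

By (3), some block has $S_j(D)\le9\eta$. Take $D'=Q_j$ and $x=x_j$. The success probability is $(1+S_j(D))/2\le1/2+5/T$. ∎

## 5 Contaminated sampling advice and Public randomness

One may suspect that Theorem 2 holds only because a false half of the training set can imitate the true half. The next result shows that correct labels do suffice to tell them apart, once teacher and learner share a random string. The string is independent of the language and the oracle, and the adversary is allowed to see it.

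**Theorem 3.** *Let $U$ be any unitary oracle, let $\alpha$ be at least an inverse polynomial, and let $L\in\mathsf{BQP}^U\mathsf{/mpoly}$. There is a polynomial-time quantum algorithm with oracle $U$, taking a polynomial-size training set and a string $h$ of polynomial length, with the following property. For each $n$ and at least $90\%$ of the strings $h$, there is a distribution $D_{n,h}$ such that, for every $D'$ and every $x\in\{0,1\}^n$, the algorithm trained on $\alpha D_{n,h}+(1-\alpha)D'$ with correct labels decides $x$ with probability at least $2/3$.*

*Proof.* See Appendix C. ∎

The proof combines exponential weights [21] with the hashing of hypotheses, an idea used for exact learning by Bshouty et al. [22].

The same proof applies at a single length to any table with a perfect key. By averaging over $h$, for every distribution over such tables and their targets, some fixed learner succeeds on $90\%$ of them. The dependence of the table on the learners in Proposition 1 is therefore necessary. Theorem 2 also shows that, under the guarantee of Theorem 3, the string $h$ cannot be shortened to $\lfloor n/300\rfloor$ bits, since a good value of it could be given as trusted advice.

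## 6 Conclusions

We have located the amount of correctly labelled contamination that the equality between sampling advice and classical advice tolerates relative to all unitary oracles. It tolerates a fraction $1/2-1/\mathrm{poly}(n)$, and it can fail at $1/2$. At that point, exponentially many examples from the best possible distribution can fail to replace $n$ bits of advice, even when a constant fraction of that many bits is supplied by a trusted source. Polynomially many public random bits remove the obstruction.

The lower bound has two limitations. Lemma 3 uses the continuous dependence of the oracle on the strengths, and we do not know whether a Boolean oracle gives the same separation. In addition, Step 4 replaces a distribution by a short list of samples, so the proof does not cover quantum training sets.

## References

1. R. M. Karp and R. J. Lipton, "Turing machines that take advice," *L'Enseignement Mathématique*, 1982.
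2. H.-Y. Huang et al., "Power of data in quantum machine learning," *Nature Communications*, 2021.
3. S. Marshall, C. Gyurik, and V. Dunjko, "On bounded advice classes," arXiv:2405.18155.
4. J. Pérez-Guijarro, "On classical advice, sampling advice and complexity assumptions for learning separations," arXiv:2408.13880.
5. S. A. Goldman and H. D. Mathias, "Teaching a smarter learner," *JCSS*, 1996.
6. T. Doliwa, G. Fan, H. U. Simon, and S. Zilles, "Recursive teaching dimension, VC-dimension and sample compression," *JMLR*, 2014.
7. D. Kirkpatrick, H. U. Simon, and S. Zilles, "Optimal collusion-free teaching," *ALT*, 2019.
8. A. Blum, S. Hanneke, J. Qian, and H. Shao, "Robust learning under clean-label attack," *COLT*, 2021.
9. K. G. Larsen, C. Pabbaraju, and A. Shetty, "Learning with monotone adversarial corruptions," arXiv:2601.02193.
10. R. Canetti, "More on BPP and the polynomial-time hierarchy," *Information Processing Letters*, 1996.
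11. A. Russell and R. Sundaram, "Symmetric alternation captures BPP," *Computational Complexity*, 1998.
12. S. Hirahara, "Identifying an honest $\mathsf{EXP}^{\mathsf{NP}}$ oracle among many," *CCC*, 2015.
13. S. Aaronson and G. Kuperberg, "Quantum versus classical proofs and advice," *Theory of Computing*, 2007.
14. C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, 1997.
15. A. Nayebi, S. Aaronson, A. Belovs, and L. Trevisan, "Quantum lower bound for inverting a permutation with advice," *Quantum Inf. Comput.*, 2015.
16. R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," *STOC*, 1994.
17. R. Gennaro and L. Trevisan, "Lower bounds on the efficiency of generic cryptographic constructions," *FOCS*, 2000.
18. K. J. Arrow and G. Debreu, "Existence of an equilibrium for a competitive economy," *Econometrica*, 1954.
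19. Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," *FOCS*, 2023.
20. S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, 1941.
21. Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, 1999.
22. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, "Oracles and queries that are sufficient for exact learning," *JCSS*, 1996.
23. V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, 1999.

## Appendix A: Proof of Lemma 1

In this appendix, we adapt the argument of [15] to duels. Write $g_d(x,f)\in[-1,1]$ for the outcome of duel $d$ at $x$. The labels are part of $d$, and column $x$ is overwritten. Hence $g_d(x,f)$ depends on $f$ only through the other columns of the table.

Let $Z$ be a uniform set of $z=\lceil2^{n/2}\rceil$ inputs, and let $f^Z$ be $f$ with its values on $Z$ reset to $+1$. Conditioned on $x\in Z$, every other input lies in $Z$ with probability at most $z/2^n$. By (H2) and Jensen's inequality, every $f$ and $d$ satisfy
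$$\mathbb E_x\big[f(x)g_d(x,f)\big]\le\mathbb E_Z\Big[\frac1z\sum_{x\in Z}f(x)\,g_d(x,f^Z)\Big]+4T\sqrt{z/2^n}.$$

Now let $f$ be uniformly random. Given $Z$ and $f^Z$, the values of $f$ on $Z$ are independent signs, and their coefficients in the sum are fixed. The expected maximum of at most $2^{T^5}$ such averages is at most $\sqrt{2T^5/z}$. Therefore
$$\mathbb E_f\max_d\mathbb E_x\big[f(x)g_d(x,f)\big]\le\sqrt{2T^5/z}+4T\sqrt{z/2^n}\le\eta,$$
where the last step uses $2^{n/4}\ge T^{75}$. Some $f$ is at most this expectation. ∎

## Appendix B: Proof of Lemma 2

Draw $M$ keys and $M$ inputs independently and uniformly. Since $M^2/2^n=o(1)$, there are no repetitions with probability $1-o(1)$. By Lemma 1 and Hoeffding's inequality, property (i) fails with probability at most $2^{T^5}e^{-\eta^2M/2}=o(1)$.

For (ii), note that panels and trails are defined without reference to $X$. There are at most $2^{(r+1)T^5}$ panels. We count the trails against a fixed one.

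Choose the list $Q$, in $2^{sn}$ ways. For each of the $t$ items, choose its type, position or interval, and strength, in at most $T^{10}$ ways. Once $z_1,\dots,z_{i-1}$ are known, the $r$ runs in Definition 5 are determined. Each run has at most $1/\beta$ items of the required type with query weight at least $\beta$. So there are at most
$$2^{sn}\,(T^{10}r/\beta)^t$$
trails against the panel.

Put $J=T^{14}$. Any $J$ pairwise disjoint trails contain $Jt$ distinct items, which all lie in $X$ with probability at most $(M/2^n)^{Jt}$. We have $T^{10}rM/\beta=T^{139}\le2^{n/2}$ and $t=4s$. The probability that some panel has $J$ pairwise disjoint trails in $X$ is therefore at most
$$2^{(r+1)T^5}\big(2^{sn}\,2^{-nt/2}\big)^J=2^{(r+1)T^5-snJ}=o(1).$$

Fix $X$ outside all three bad events. For each panel $B$, take a maximal family of pairwise disjoint trails against $B$ contained in $X$, and let $Y(B)$ be its union. This set has at most $Jt\le T^{18}$ items. By maximality, it meets every trail against $B$ contained in $X$. ∎

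## Appendix C: Proof of Theorem 3

The notation of this appendix is independent of Section 4. As in Theorem 1, finitely many lengths can be hard-wired.

Let the advice for $L$ have length $w\ge1$. Let $e_x(k)$ be the error probability on input $x$ with advice $k\in\{0,1\}^w$. After amplification, the correct advice has $e_x\le1/20$ for all $x$. Put $\tau=1/10$ and $\gamma=1/(7000w)$.

**Choosing the examples.** Let $Z$ be a multiset of inputs that minimizes
$$\Psi(Z)=\sum_k\exp\Big(\gamma\sum_{x\in Z}\big(\tau-e_x(k)\big)\Big).$$
We have $\Psi(\emptyset)=2^w$, and the correct advice gives $\Psi(Z)\ge e^{\gamma|Z|/20}$. So a minimizer exists, and $\gamma|Z|\le14w$.

Let $\pi$ be the distribution on advice strings proportional to the terms of $\Psi(Z)$, and put $\bar e_x=\mathbb E_\pi e_x(k)$. Neither adding nor removing an input decreases $\Psi$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
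$$\bar e_x\le\tau+\gamma\ \text{ for all }x,\qquad\bar e_x\ge\tau-\gamma\ \text{ for }x\in Z.$$

**Counting tuples.** Let $m=\lceil(n+2)/\gamma^2\rceil$. For a tuple $K$ of $m$ advice strings, let $e_x(K)$ be their average error on $x$.

* Call $K$ *good* if $|e_x(K)-\bar e_x|\le\gamma$ for all $x$.
* Call $K$ *deceptive* if $e_x(K)\le\tau+3\gamma$ for all $x\in Z$, but $e_x(K)>1/4$ for some input $x$.

By Hoeffding's inequality, under $\pi^m$ the good tuples have probability at least $1/2$, and the deceptive ones at most $2^ne^{-m/50}$.

The probability of a tuple is proportional to $\exp\big(-\gamma m\sum_{x\in Z}e_x(K)\big)$. Every deceptive tuple is therefore at least $e^{-5\gamma^2|Z|m}\ge e^{-m/100}$ times as likely as any good one. It follows that
$$\#\{\text{deceptive}\}\le2^{n+1}e^{-m/100}\,\#\{\text{good}\}\le10^{-4}\,\#\{\text{good}\}.$$

**Using the public string.** Let $h$ describe a uniform affine map from $\mathbb F_2^{wm}$ to itself, with values ordered as integers. We claim that, with probability at least $0.9$, some good tuple $K^*$ has a smaller hash than every deceptive tuple.

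This is immediate if there are no deceptive tuples. Otherwise there are at least $10^4$ good ones, and we can choose a threshold below which the expected number of good hashes lies in $[20,21]$. By pairwise independence and Chebyshev's inequality, some good hash is below it with probability at least $0.95$. By a union bound, some deceptive hash is below it with probability at most $0.01$. This proves the claim.

**The distribution.** Regard $K^*$ as a polynomial of degree less than $wm$ over $\mathbb F_q$, where $q$ is a polynomially bounded power of two with $q>4wm/\alpha$. The distribution $D_{n,h}$ puts half of its mass uniformly on the graph of this polynomial and half uniformly on $Z$. If $Z$ is empty, all the mass goes to the graph.

With polynomially many samples, except with probability $0.01$, every element of $Z$ is seen and every point of the graph has empirical frequency at least $\alpha/(4q)$. At most $4q/\alpha$ points are this frequent.

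**The algorithm.** Given $u$ distinct points of $\mathbb F_q^2$, the algorithm of [23] lists in polynomial time all polynomials of degree at most $d$ that pass through more than $\sqrt{du}$ of them. Applied to the frequent points, it produces a list of candidate tuples that contains $K^*$.

For each candidate $K$ and each example $x$, the learner uses the label to estimate $e_x(K)$ within $\gamma/2$, with total failure probability at most $0.01$. It keeps the candidates whose estimates are all at most $\tau+5\gamma/2$, and selects one with the least hash.

The tuple $K^*$ is kept, so the selected tuple is not deceptive. It has error at most $\tau+3\gamma$ on $Z$, and hence at most $1/4$ on every input. Running the advice algorithm with a uniformly chosen member of this tuple succeeds with probability at least $3/4-0.02>2/3$. ∎
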